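# Perfect simulation by branching is not polynomial for the directed polymer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perfect simulation algorithm of Andrieu, Chopin, Doucet and Rubenthaler relies on a branching system that is kept stable by tuning its offspring laws. We show that this is impossible for the directed polymer on $\mathbb Z$. At every temperature, in almost every environment and for every tuning, the expected cost grows faster than any power of the length. The reason is that no trajectory can follow the heavy sites of the endpoint law.

## 1 Introduction

Let $(\omega_{k,x})_{k,x\in\mathbb Z}$ be i.i.d., bounded and not constant, and let $G_k(x)=e^{\omega_{k,x}}$. Let $(X_k)$ be the simple random walk on $\mathbb Z$ with $X_0=0$. We write $\mathbb P,\mathbb E$ for the environment, and $\mathbf P,\mathbf E$ for everything that is random once the environment is fixed. The directed polymer of length $P$ is the Feynman-Kac law
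$$\pi(f)=\frac1{Z_P}\,\mathbf E\Big(f(X_0,\dots,X_P)\prod_{k=0}^{P-1}G_k(X_k)\Big),$$
where $Z_P$ is the normalising constant. We denote by $\eta_k$ the law of the endpoint of the polymer of length $k$. The example of [ACDR12] is $\omega=-\beta\xi$ with $\xi$ Bernoulli, up to a shift of time by one.

The algorithm of [ACDR12] draws its proposals from a branching system started with $N_0$ particles at the origin. A particle at $x$ at time $k$ has children with probability $G_k(x)/\|G_k\|_\infty$. In that case their number is uniform in $\{1,\dots,q_k\}$, and each of them makes one step of the walk. Let $N_k$ be the population at time $k$. We call $(N_0,q_0,q_1,\dots)$ a *tuning*. It may depend on $P$ and on the whole environment. The *cost* of a run is the number of particles it generates.

The tuning is meant to keep the population stable. In [ACDR12], stability is supported by simulations, and the cost given for the polymer is $P^2$. We ask whether a good tuning exists at all.

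**Theorem 1.1.** *The following holds in almost every environment.*

1. *Let $A>0$. For all large $P$ and every tuning,*
$$\mathbf P(N_P>0)\le P^{-A}\sum_{k=0}^P\mathbf E N_k,$$
*and the expected cost of the perfect simulation algorithm is at least $P^A$.*
2. *There is a tuning for which the expected cost is at most $\exp(C\sqrt{P\log P})$ for all large $P$.*

Thus a system of polynomial mean size almost never reaches time $P$. The obstruction is a property of the polymer itself. A *path* is a sequence of integers with increments $\pm1$. Taking the maximum over paths with $\gamma_0=0$, we set
$$\rho_P=\max_\gamma\ \min_{0\le k\le P}\eta_k(\gamma_k).$$

**Theorem 1.2.** *Almost surely, $\log\rho_P/\log P\to-\infty$.*

At each time $k$ some site has mass at least $1/(k+1)$. The theorem says that these sites cannot be joined, even through sites of mass $P^{-A}$. It also implies that sequential Monte Carlo with polynomially many particles misses some $Z_k$, $k\le P$, by a superpolynomial factor (Section 4.3).

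Perfect simulation of Feynman-Kac laws in expected time $O(P^2)$ is achieved in [LDL14] under regularity assumptions on the model. The lower bounds we know for particle methods use a growing dimension [BLB08] or worst-case models [ZL26]. Here the dimension is one, the potentials are bounded above and below, and the model is typical. The survival of branching random walks in a space-time environment is related to the polymer free energy in [CY11], and the critical case is treated in [GM13]. Those papers consider stationary offspring laws and an infinite horizon, so they do not cover a tuning fitted to the environment.

The closest analogue of Theorem 1.2 is on trees, where the best branch of a branching random walk falls behind the front by order $P^{1/3}$ [FZ10, FHS12]. The proofs there use the independence of distinct branches, which fails on the lattice. KPZ scaling suggests the same exponent $1/3$ for $-\log\rho_P$. We do not prove this, and we obtain no rate in Theorem 1.2.

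Section 2 shows that a favourable region worth a factor $e^t$ has probability $e^{-o(t)}$. Section 3 places two such regions near each other. The first attracts the mass, and the second takes it over across a gap that no path can cross. Section 4 deduces Theorem 1.1.

## 2 Moments of partition functions

### 2.1 Notation and standard facts

A *site* is a pair $(k,x)$ with $k+x$ even. For sites with $k\le l$ we set
$$Z(k,x;l,y)=\mathbf E\Big(\prod_{i=k}^{l-1}G_i(X_i)\,\mathbf 1_{X_l=y}\ \Big|\ X_k=x\Big),$$
where the walk is started from $x$ at time $k$. We write $Z_n(y)=Z(0,0;n,y)$, so that $Z_n=\sum_yZ_n(y)$ and $\eta_n(y)=Z_n(y)/Z_n$. If the initial law is a probability $\nu$ on $2\mathbb Z$ with finite support, we write $Z^\nu_n(y)$, $Z_n^\nu$ and $\eta_n^\nu$.

By Jensen's inequality and translation invariance,
$$\mathbb E\log Z^\nu_{s+n}\ge\mathbb E\log Z^\nu_s+\mathbb E\log Z_n.\tag{2.1}$$
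Hence $n^{-1}\mathbb E\log Z_n$ converges to its supremum, the free energy [CSY03]. Adding a constant to $\omega$ changes neither $\pi$, nor $\eta_k$, nor the branching system. We can therefore assume that the free energy is zero:
$$\mathbb E\log Z_n\le0,\qquad \mathbb E\log Z_n=o(n).\tag{2.2}$$
We fix $b$ such that $|\omega_{k,x}|\le b$.

Let $U$ be the logarithm of a nonzero partition function over at most $n$ steps. Changing all the variables of one time step changes $U$ by at most $2b$. The bounded differences inequality gives
$$\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{\lambda^2b^2n/2},\qquad\mathbb P(|U-\mathbb EU|\ge u)\le2e^{-u^2/(2b^2n)}.\tag{2.3}$$

As in [CV06], we consider for $0<\theta\le1$ the sums
$$a_n(\theta)=\sum_y\mathbb EZ_n(y)^\theta.$$
Subadditivity of $u\mapsto u^\theta$ gives $a_n(\theta)^j\ge a_{jn}(\theta)\ge\mathbb EZ_{jn}^\theta\ge e^{\theta\mathbb E\log Z_{jn}}$. Letting $j\to\infty$, we get
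$$a_n(\theta)\ge1.\tag{2.4}$$

### 2.2 Tilted law

Fix $n$ and $\theta\in(0,1]$, and restrict $\omega$ to the sites with $0\le k<n$ and $|x|\le k$. We define a law $Q$ for an environment and a path in two stages.

- The pair $(\omega,Y)$ has law $Z_n(y)^\theta\,\mathbb P(d\omega)/a_n(\theta)$.
- Given $(\omega,Y)$, the path $S$ is the polymer conditioned on $S_n=Y$.

Let $D_n$ be the relative entropy of $(\omega,Y)$ with respect to the product of $\mathbb P$ and the uniform law on the $n+1$ endpoints. The letter $H$ denotes Shannon entropy under $Q$. We write $\omega_{<k}$, $\omega_{>k}$, $\omega_{\ge k}$ for the variables at the corresponding times.

The next lemma is an entropic version of the variance bound of Newman and Piza [NP95].

**Lemma 2.1.** *There is a constant $C$, depending only on $\theta$ and the law of the environment, such that*
$$\sum_{k=0}^{n-1}e^{-H(S_k\mid Y,\omega_{<k})}\le CD_n,\qquad\sum_{k=0}^{n-1}e^{-H(S_k\mid Y,\omega_{>k})}\le CD_n.$$

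*Proof.* Let $\bar\omega$ and $\sigma^2>0$ be the mean and variance of $\omega_{0,0}$ under $\mathbb P$. Fix a site $(k,x)$. Let $\mathcal G$ be generated by $Y$ and all the variables other than $\omega_{k,x}$.

As a function of $v=\omega_{k,x}$, the quantity $Z_n(Y)$ is proportional to $1-\varrho+\varrho e^v$, where $\varrho\in[0,1]$ is $\mathcal G$-measurable. So the conditional law of $\omega_{k,x}$ has a density with respect to $\mathbb P$ proportional to
$$g(v)=(1-\varrho+\varrho e^v)^\theta.$$
On $[-b,b]$ we have $g\le e^b$ and $g'\ge\theta\varrho e^{-2b}$. The covariance of $v$ and $g(v)$ under $\mathbb P$ is therefore at least $\theta\varrho e^{-2b}\sigma^2$. We also have $Q(S_k=x\mid\mathcal G)\le e^{2b}\varrho$. With $c=\theta\sigma^2e^{-5b}$, this gives
$$E_Q(\omega_{k,x}-\bar\omega\mid\mathcal G)\ge c\,Q(S_k=x\mid\mathcal G).$$
By the tower property, we may replace $\mathcal G$ by $\sigma(Y,\omega_{<k})$.

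We now expand $D_n$ by the chain rule, revealing first $Y$ and then the time steps in increasing order. Within one time step, relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. Pinsker's inequality gives
$$D_n\ge\frac1{2b^2}\sum_{k,x}E_Q\Big[E_Q(\omega_{k,x}-\bar\omega\mid Y,\omega_{<k})^2\Big]\ge\frac{c^2}{2b^2}\sum_kE_Q\sum_xQ(S_k=x\mid Y,\omega_{<k})^2.$$
By Jensen's inequality, the $k$-th term of the last sum is at least $e^{-H(S_k\mid Y,\omega_{<k})}$. Revealing the time steps in decreasing order gives the second bound. ∎

### 2.3 Growth of the moments

The following statement is the tool we need. In solvable models its analogue can be read from explicit formulas (see for instance [Jan15]). We include a proof for a general environment.

**Proposition 2.2.** *For every $\theta>0$, the moments $\mathbb EZ_{2n}(0)^\theta$ are unbounded in $n$.*

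*Proof.* Suppose that $\mathbb EZ_{2n}(0)^{2\theta}$ is bounded for some $\theta>0$. Decreasing $\theta$, we can assume $2\theta\le1$. Going $j$ times from $0$ to $y$ and back, and using symmetry, we have
$$\mathbb EZ_{2jn}(0)^{2\theta}\ge\big(\mathbb EZ_n(y)^{2\theta}\big)^{2j}.$$
So $\mathbb EZ_n(y)^{2\theta}\le1$ for all $n,y$, and $a_n(\lambda)\le n+1$ for $\lambda\in\{\theta,2\theta\}$.

*Step 1: a bound on $D_n$.* Set $\psi_n(\lambda)=\log a_n(\lambda)-(1-\lambda)\log(n+1)$. We have $Z_{2n}(y)=\sum_xZ_n(x)Z(n,x;2n,y)$, a sum of $n+1$ terms. Concavity gives $a_{2n}(\lambda)\ge(n+1)^{\lambda-1}a_n(\lambda)^2$, and hence $\psi_{2n}\ge2\psi_n-\log2$. For $\lambda\in\{\theta,2\theta\}$, iteration gives
$$\psi_n(\lambda)-\log2\le2^{-j}\log(2^jn+1)\xrightarrow[j\to\infty]{}0.$$
Put $u_n=1-\psi_n(\theta)$. Together with (2.4), this shows that
$$0<u_n\le1+\log(n+1).\tag{2.5}$$

The density whose entropy is $D_n$ equals $((n+1)Z_n(y))^\theta e^{-\psi_n(\theta)}$. Relative entropy is at most the logarithm of the second moment of the density, so
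$$D_n\le\psi_n(2\theta)-2\psi_n(\theta)\le2u_n.$$
Since $S_k$ takes at most $k+1$ values, Lemma 2.1 gives $CD_n\ge\log(n+1)$. In particular $u_n\to\infty$.

*Step 2: a time at which the path is unpredictable.* Let $n$ be large. By Lemma 2.1, there is an integer $k\in[n/3,2n/3]$ such that
$$e^{-H(S_k\mid Y,\omega_{<k})}+e^{-H(S_{k-1}\mid Y,\omega_{>k-1})}\le Cu_n/n.$$
Write $W=S_k$, $\omega^-=\omega_{<k}$ and $\omega^+=\omega_{\ge k}$. Given $S_k$, there are at most two values for $S_{k-1}$. Therefore
$$H(W\mid Y,\omega^\pm)\ge\log n-\log u_n-C.\tag{2.6}$$

*Step 3: cutting at time $k$.* Let $D(\cdot)$ denote the relative entropy with respect to $\mathbb P$ of a part of the environment under $Q$. Write $a_i=a_i(\theta)$. The definition of $Q$ and the Gibbs variational inequality give
$$\begin{aligned}
\log a_n&=\theta E_Q\log Z_n(Y)-D(\omega)+H(Y\mid\omega),\\
\log a_k&\ge\theta E_Q\log Z_k(W)-D(\omega^-)+H(W\mid\omega^-),\\
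\log\big((k+1)a_{n-k}\big)&\ge\theta E_Q\log Z(k,W;n,Y)-D(\omega^+)+H(W,Y\mid\omega^+).
\end{aligned}$$
Given $(\omega,Y)$, the law of $W$ is $Z_k(x)Z(k,x;n,Y)/Z_n(Y)$. Hence
$$E_Q\log Z_n(Y)=E_Q\log Z_k(W)+E_Q\log Z(k,W;n,Y)+H(W\mid\omega,Y),$$
and the last term is at most $\log(n+1)$. We also have
$$D(\omega)\ge D(\omega^-)+D(\omega^+),\qquad H(W,Y\mid\omega^+)\ge H(Y\mid\omega)+H(W\mid Y,\omega^+).$$
Combining these relations,
$$\log a_n\le\log a_k+\log a_{n-k}+(1+\theta)\log(n+1)-H(W\mid Y,\omega^-)-H(W\mid Y,\omega^+).$$
With (2.6), this becomes
$$u_k+u_{n-k}\le u_n+2\log u_n+C.$$

Since $u_n\to\infty$, we obtain $u_n\ge\frac32\min_{n/3\le i\le2n/3}u_i$ for all large $n$. By induction, $u_n\ge cn^\alpha$ with $c>0$ and $\alpha=\log(3/2)/\log3$. This contradicts (2.5). ∎

## 3 Corridors

### 3.1 Description of a corridor

Take an even integer $w>0$ and a number $g>0$ such that the event
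$$\mathcal A=\{\log Z_w(0)\ge g\}$$
has positive probability. This event is increasing and depends only on the block $[0,w)\times[-w,w]$. Let $\omega^*$ be the environment conditioned on the translate of $\mathcal A$ in each block $[iw,(i+1)w)\times[-w,w]$, $i\in\mathbb Z$. We call this a *corridor*.

By Harris's inequality and Strassen's theorem, applied in each block, we can couple $\omega^*$ and $\omega$ so that $\omega^*\ge\omega$, with equality outside the strip $|x|\le w$. By superadditivity, the *gain*
$$\epsilon=\lim_{i\to\infty}\frac{\mathbb E\log Z^*_{iw}(0)}{iw}=\sup_{i\ge1}\frac{\mathbb E\log Z^*_{iw}(0)}{iw}$$
exists, and $\epsilon\ge g/w>0$.

Consider two sites $(k,x)$ and $(l,y)$ of the strip. They can be joined to the axis, backwards and forwards respectively, at times that are multiples of $w$, in fewer than $2w$ steps. Therefore
$$\mathbb E\log Z^*(k,x;l,y)\le\epsilon(l-k)+C,\tag{3.1}$$
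where $C$ depends only on the corridor.

**Lemma 3.1.** *For every $\delta>0$ there is a corridor such that $\mathbb P(\mathcal A)\ge e^{-\delta\epsilon w}$ and $\epsilon\le2b^2\delta$.*

*Proof.* If $\mathbb P(\log Z_w(0)\ge g)<e^{-\delta g}$ for all even $w$ and all $g>0$, integration gives $\mathbb EZ_w(0)^{\delta/2}\le2$. Proposition 2.2 excludes this. So there is a corridor with $\mathbb P(\mathcal A)\ge e^{-\delta g}\ge e^{-\delta\epsilon w}$.

For $n=iw$, Jensen's inequality, (2.2) and (2.3) give
$$e^{2\delta\,\mathbb E\log Z^*_n(0)}\le\mathbb P(\mathcal A)^{-i}\,\mathbb EZ_n(0)^{2\delta}\le e^{\delta\epsilon n+2\delta^2b^2n}.$$
Letting $i\to\infty$ yields $\epsilon\le2b^2\delta$. ∎

### 3.2 Two corridors

We say that a path is *$t$-heavy* for $\nu$ on $[0,T]$ if $\eta_s^\nu(\gamma_s)\ge e^{-t}$ for all $0\le s\le T$. Weighing the gain of a rare region against its probability is a familiar strategy for disordered polymers (see [GT06]). Here we use two regions, in order to block all heavy paths at once.

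**Lemma 3.2.** *Let $\delta>0$. There are a constant $C$ and, for all large $t$, an even integer $T\in[t/C,Ct]$ with the following property. For every $\nu$ such that $\mathbb E\log Z^\nu_T\le t/2$,*
$$\mathbb P(\text{no path is $t$-heavy for $\nu$ on }[0,T])\ge e^{-27\delta t}.$$

*Proof.* There is nothing to prove if $\max\nu<e^{-t}$. By translation, we can assume $\nu(0)\ge e^{-t}$.

*Step 1: construction.* Choose corridor 2 by Lemma 3.1 with parameter $\delta$. Then choose corridor 1 with parameter $\min(\delta,\epsilon_2/(30b^2))$. We have
$$15\epsilon_1\le\epsilon_2,\qquad\mathbb P(\mathcal A_i)\ge e^{-\delta\epsilon_iw_i}\quad(i=1,2).$$

For sites with $|x|\le n$, put $\ell(n,x)=\mathbb E\log Z_n(x)\le0$. We define the price of sideways motion by
$$\kappa=\inf_{0<x\le n}\frac{\epsilon_1n-\ell(n,x)}x\ \ge\epsilon_1.$$
By symmetry, $\ell(n,x)\le\epsilon_1n-\kappa|x|$ for all such sites. Fix a site $(m,z)$ with $0<z\le m$ and
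$$\epsilon_1m-\ell(m,z)\le\tfrac{11}{10}\kappa z.$$
None of these choices depends on $t$ or $\nu$.

Let $j$ be the largest multiple of $w_1$ with $\kappa jz\le10t$, and let $r=jz$, which is even. Let $T_1$ and $T_2$ be the smallest multiples of $w_1$ and $w_2$ with $\epsilon_1T_1\ge11t$ and $\epsilon_2T_2\ge15t$. Put $T=T_1+T_2$. Up to bounded errors,
$$\kappa r=10t,\qquad\epsilon_1T_1=11t,\qquad\epsilon_2T_2=15t,\qquad\epsilon_1T\le12t.$$
Moreover,
$$j\big(\epsilon_1m-\ell(m,z)\big)\le11t,\tag{3.2}$$
and in particular $r\le jm\le T_1$.

We place the two corridors on
$$\mathcal C_1=[0,T_1)\times[-w_1,w_1],\qquad\mathcal C_2=[T_1,T)\times[r-w_2,r+w_2].$$
This means conditioning on an event $\mathcal B$ with $\mathbb P(\mathcal B)\ge e^{-26\delta t-O(1)}$. Let $\tilde\omega$ have law $\mathbb P(\cdot\mid\mathcal B)$. We couple it with $\omega$ so that $\tilde\omega\ge\omega$, with equality outside $\mathcal C_1\cup\mathcal C_2$. A tilde marks quantities computed in $\tilde\omega$. It is enough to show that, with probability tending to one uniformly in $\nu$, there is no $t$-heavy path in $\tilde\omega$.

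*Step 2: typical estimates.* The bounded differences inequality applies to $\tilde\omega$ if we group the time steps by $w_1$ before $T_1$ and by $w_2$ afterwards. Each logarithm below is thus within $t^{2/3}$ of its mean, except with probability $2e^{-ct^{1/3}}$, and there are $O(t^4)$ of them. With probability tending to one, the following hold simultaneously. The errors $o(t)$ are deterministic and uniform.

- **(a)** For $s\le T$, we have $\log Z_s^\nu\le t$. Indeed, (2.1), (2.2) and the hypothesis give $\mathbb E\log Z^\nu_s\le t/2+o(t)$.
- **(b)** For sites in $[0,T]\times[-3T,3T]$,
$$\log Z(k,x;l,y)\le\min\{0,\ \epsilon_1(l-k)-\kappa|y-x|\}+o(t).$$
- **(c)** For two sites of $\mathcal C_i$, by (3.1),
$$\log\tilde Z(k,x;l,y)\le\epsilon_i(l-k)+o(t).$$
- **(d)** For multiples $s\le T_1$ of $w_1$ and multiples $u\le T_2$ of $w_2$,
$$\log\tilde Z(0,0;s,0)\ge\epsilon_1s-o(t),\qquad\log\tilde Z(T_1,r;T_1+u,r)\ge\epsilon_2u-o(t).$$
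- **(e)** By superadditivity, $\log Z(T_1-jm,0;T_1,r)\ge j\ell(m,z)-o(t)$.
- **(f)** For $T_1\le s\le T$, by (2.2), $\log\sum_yZ(T_1,0;s,y)\ge-o(t)$.

From now on $s=T_1+u$ with $0\le u\le T_2$.

*Step 3: total mass.* We use two families of paths started at $0$.

The paths through $(T_1,0)$ contribute at least $e^{10t-o(t)}$ to $\tilde Z_s^\nu$. This follows from $\nu(0)\ge e^{-t}$, (d), (f) and $\tilde\omega\ge\omega$.

The second family passes through $(T_1-jm,0)$ and $(T_1,r)$. By (d), (e) and (3.2), it brings mass at least $e^{-t-o(t)}$ to $(T_1,r)$. It then gains $\epsilon_2u-o(t)$ in the exponent, by (d). Rounding $u$ down to a multiple of $w_2$ costs only a bounded factor, since one step changes the total mass by a factor at most $e^b$. Hence
$$\log\tilde Z^\nu_s\ge\max\{10t,\ \epsilon_2u-t\}-o(t).\tag{3.3}$$

*Step 4: mass of one site.* We split the paths ending at $(s,y)$ according to the corridors they visit before time $s$. A path that visits a corridor stays in the window of (b).

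Paths visiting neither corridor contribute at most $e^t$, by (a).

Consider the paths visiting $\mathcal C_1$ but not $\mathcal C_2$. Cut them at their first and last visits, at times $k\le l$. There are $O(t^2)$ choices for these two sites.

- The first piece sees only $\omega$. Summed against $\nu$, it weighs at most $e^{o(t)}$, by (b).
- The middle piece weighs at most $e^{\epsilon_1(l-k)+o(t)}$, by (c).
- The last piece sees $\omega$ except at its first site. It weighs at most $e^{\epsilon_1(s-l)-\kappa|y|+o(t)}$, by (b).

Since $\epsilon_1s\le12t+O(1)$, these paths contribute at most $e^{12t-\kappa|y|+o(t)}$.

Finally, cut the paths visiting $\mathcal C_2$ at their first and last visits to it, at times $k\le l$ with $k\ge T_1$. The first piece belongs to one of the two preceding classes and ends within $w_2$ of $r$. So it weighs at most $e^{2t+o(t)}$. By (c) and (b), the other two pieces together weigh at most
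$$e^{\epsilon_2(l-k)+\epsilon_1(s-l)-\kappa|y-r|+o(t)}\le e^{\epsilon_2u-\kappa|y-r|+o(t)}.$$
Altogether,
$$\log\tilde Z_s^\nu(y)\le\max\{t,\ 12t-\kappa|y|,\ 2t+\epsilon_2u-\kappa|y-r|\}+o(t).\tag{3.4}$$

*Step 5: the barrier.* We compare (3.3) and (3.4) in three cases, omitting the errors $o(t)$.

| Sites $(s,y)$ | $\log\tilde Z^\nu_s(y)$ is at most | $\log\tilde Z^\nu_s$ is at least |
|---|---|---|
| $s=T_1$, $y\ge r/2$ | $7t$ | $10t$ |
| $T_1\le s\le T$, $y=r/2$ | $\max\{7t,\ \epsilon_2u-3t\}$ | $\max\{10t,\ \epsilon_2u-t\}$ |
| $s=T$, $y\le r/2$ | $12t$ | $14t$ |

In each case $\tilde\eta^\nu_s(y)\le e^{-2t+o(t)}<e^{-t}$. A $t$-heavy path would have to be to the left of $r/2$ at time $T_1$ and to its right at time $T$, without visiting the integer $r/2$ in between. There is no such path. ∎

### 3.3 Proof of Theorem 1.2

Fix $\delta>0$, take $t$ large and $T$ as in Lemma 3.2, and put $J=\lceil e^{28\delta t}\rceil$. Let $\mathcal F_i=\sigma(\omega_{<iT})$ and
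$$\Delta_i=\log\frac{Z_{(i+1)T}}{Z_{iT}},\qquad\mu_i=\mathbb E(\Delta_i\mid\mathcal F_i).$$
We call the index $i$ *calm* if $\mu_i\le t/2$. This is the hypothesis of Lemma 3.2 for $\nu=\eta_{iT}$, in the environment after time $iT$.

We first show that many indices are calm. By (2.1) and (2.2), $\mu_i\ge\mathbb E\log Z_T\ge-t/10$ for all $i$. If fewer than half of the indices $0\le i<J$ are calm, then $\sum_{i<J}\mu_i\ge Jt/5$. In that case
$$\log Z_{JT}\ge Jt/10\qquad\text{or}\qquad\sum_{i<J}(\mu_i-\Delta_i)\ge Jt/10.$$
The first event has probability at most $2e^{-cJ}$, by (2.2) and (2.3). So does the second, by Azuma's inequality, because $|\Delta_i|\le bT\le Ct$.

Let $I_i$ be the indicator that some path is $t$-heavy on $[0,iT]$ for the polymer started at $0$. It is $\mathcal F_i$-measurable and nonincreasing in $i$. Let $K_i$ be the number of calm indices smaller than $i$. By Lemma 3.2,
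$$I_i\,(1-e^{-27\delta t})^{-K_i}$$
is a supermartingale. Consequently
$$\mathbb P(I_J=1)\le4e^{-cJ}+(1-e^{-27\delta t})^{J/2}\le4e^{-cJ}+\exp(-e^{\delta t}/2).$$

This bound is summable over integers $t$, and $JT\le e^{29\delta t}$ for large $t$. By the Borel-Cantelli lemma, almost surely, for every large integer $t$, we have $\rho_P<e^{-t}$ whenever $P\ge e^{29\delta t}$. Taking $t=\lfloor\log P/(29\delta)\rfloor$ gives
$$\rho_P\le e\,P^{-1/(29\delta)}$$
for all large $P$. We conclude by letting $\delta\to0$ along a sequence. ∎

## 4 Applications

### 4.1 Stability of the branching system

For $k\le P$, let $B_k$ be the set of reachable $x$ with $\eta_k(x)\le\rho_P$. Then $\eta_k(B_k)\le(P+1)\rho_P$. By the definition of $\rho_P$, every path from the origin meets some $B_k$ at time $k$.

A particle at $(k,x)$ has $c_kG_k(x)$ children on average, where $c_k=(q_k+1)/(2\|G_k\|_\infty)$. The mean number of particles at $(k,x)$ is therefore
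$$N_0\,c_0\cdots c_{k-1}Z_k(x)=\eta_k(x)\,\mathbf EN_k.\tag{4.1}$$
If $N_P>0$, the ancestral line of a survivor meets some $B_k$. Hence, for every tuning,
$$\mathbf P(N_P>0)\le(P+1)\rho_P\sum_{k=0}^P\mathbf EN_k.\tag{4.2}$$
With Theorem 1.2, this proves the inequality in Theorem 1.1(1).

**Remark 4.1.** Only (4.1) was used, so the result holds for all offspring laws with mean $c_kG_k(x)$. A polynomial loss in (4.1) is also harmless. For instance, one may guide the particles by the partition function of the next $O(\log P)$ steps, since this function is bounded above and below by powers of $P$.

### 4.2 Cost of the backward coupling

A round of Algorithm 1 of [ACDR12] draws three independent objects: a proposal forest, a uniform variable $V$, and a bound $M\ge1$ on the final population of all the conditional forests. The algorithm stops at the first round with $V\le N_P/M$, where $N_P$ is the final population of the proposal.

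*Lower bound.* Almost surely, stopping requires $N_P>0$. Let $R$ be the number of rounds and $\Sigma_i$ the size of the $i$-th proposal. We apply (4.2) to each round, conditionally on the past. If the algorithm terminates almost surely,
$$1=\sum_{i\ge1}\mathbf P(R=i)\le(P+1)\rho_P\sum_{i\ge1}\mathbf E(\Sigma_i\mathbf 1_{R\ge i}).$$
The expected cost is thus at least $1/((P+1)\rho_P)$, which completes the proof of Theorem 1.1(1).

This argument does not depend on the construction of the conditional forests or of $M$. It also allows the tuning to come from a pilot run and to change between rounds.

*Upper bound.* Almost surely, $\|G_k\|_\infty$ is a constant independent of $k$. It is at least $1$ because the free energy is zero. So $q_k=1$ gives $c_k\le1$, and some fixed integer $q$ gives $c_k\ge1$. Take $N_0=1$. Take $q_k=1$ if $c_0\cdots c_{k-1}\ge1$, and $q_k=q$ otherwise. These products then stay between two positive constants.

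By (2.4) and (2.3),
$$1\le a_P(\theta)\le(P+1)\exp\big(\theta\,\mathbb E\log Z_P+\theta^2b^2P/2\big).$$
The choice $\theta=\sqrt{\log P/P}$ gives $\mathbb E\log Z_P\ge-C\sqrt{P\log P}$. Let $L=\exp(C'\sqrt{P\log P})$ with $C'$ large. By (2.2), (2.3) and the Borel-Cantelli lemma, almost surely for large $P$,
$$Z_P\ge1/L,\qquad\sum_yZ(k,x;l,y)\le L\quad(0\le k\le l\le P,\ |x|\le P).$$

Every particle then has at most $CL$ descendants on average at any later time, and $\mathbf EN_P\ge1/(CL)$. Counting pairs of survivors by their last common ancestor gives $\mathbf EN_P^2\le CPL^3$. By the Cauchy-Schwarz inequality,
$$\mathbf P(N_P>0)\ge1/(CPL^5).$$

The bound $M$ of [ACDR12, Section 4.1] is obtained by following the descendants of at most $q$ particles from each of $O(P^2)$ sites. So $\mathbf EM\le CP^2L$, and a round has mean cost at most $CP^3L$. By independence and Jensen's inequality, a round is the last one with probability at least $\mathbf P(N_P>0)/\mathbf EM$. The final forward pass only uses forests that have already been drawn. Wald's identity bounds the expected cost by $CP^6L^7$, which proves Theorem 1.1(2). ∎

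### 4.3 Sequential Monte Carlo

The tuning in [ACDR12] is computed from a sequential Monte Carlo run. Consider the bootstrap particle filter with $N$ particles and multinomial resampling. Let $\widehat\eta_k$ be its empirical law at time $k$ and $\widehat Z_k$ its estimate of $Z_k$. We use the unbiasedness property $\mathbf E(\widehat Z_k\widehat\eta_k(x))=Z_k(x)$ [DM04].

**Corollary 4.2.** *In almost every environment, for every $A>0$ and all large $P$,*
$$\sup_{N\le P^A}\ \mathbf E\Big(\min_{k\le P}\frac{\widehat Z_k}{Z_k}\Big)\le P^{-A}.$$

*Proof.* The ancestral line of a particle alive at time $P$ meets some $B_k$, and for this $k$ we have $N\widehat\eta_k(B_k)\ge1$. Therefore
$$\min_{k\le P}\frac{\widehat Z_k}{Z_k}\le N\sum_{k=0}^P\frac{\widehat Z_k\,\widehat\eta_k(B_k)}{Z_k}.$$
The right-hand side has mean at most $N(P+1)^2\rho_P$, and Theorem 1.2 applies. ∎

**Remark 4.3.** These results are asymptotic, and they are compatible with good numerical behaviour at moderate lengths. They concern methods that allocate particles according to current mass. The law $\pi$ itself can be sampled in $O(P^2)$ arithmetic operations, by computing all the $Z_k(x)$ and drawing the path backwards. That method keeps the sites of negligible mass, which by Theorem 1.2 every trajectory has to visit.
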